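# A Short Proof of Discrete-Time Matrix-Weighted Consensus over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives one short proof of all five convergence theorems of Tran, Trinh and Ahn on discrete-time matrix-weighted consensus over undirected graphs. We first write each protocol as a descent iteration for a fixed quadratic form. One elementary lemma then yields geometric convergence under explicit step-size bounds. It covers symmetric weights whose Laplacian vanishes only on consensus states, and finitely many switching graphs whose unions over bounded time windows contain positive spanning trees. It also covers connected networks in which each agent has its own positive definite (possibly non-symmetric) or symmetric positive semidefinite weight, provided that the agents' affine motion constraints have a common point. In the switching case, the original step-size range is doubled. Two examples close the note.

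## I. Introduction

In a consensus protocol, agents try to agree on a common vector using only differences between their own states and those of their neighbors. Weighting these differences by matrices lets a protocol couple coordinates, rotate an update, or confine an agent to an affine subspace.

In continuous time, a positive spanning tree is sufficient for matrix-weighted consensus [2]. Time-varying networks are treated in [3], and agents confined by projection weights in [4]. For discrete time, Tran, Trinh and Ahn [1] proved five theorems. The last of them, on positive semidefinite agent weights, has the longest proof. We regard it as the main theorem, but we prove all five. Numbering and comparisons refer to the June 2020 preprint of [1].

The proofs in [1] change with the protocol. Symmetric weights are handled by a spectral lemma and the Jordan form, an approach reused in [5]. Switching graphs are handled by summability and by carrying limits across time windows. The main theorem uses generalized inverses, a projected invariant, summability, and a maximum principle propagated through the graph. We show that none of these steps is needed.

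This note contributes the following.

- First, we put all the protocols in one form by reading a switching Laplacian as a singular gain. Joint connectedness and the intersection of motion constraints then serve the same purpose: they place the initial state in a certain subspace.
- Second, we prove one convergence lemma for this form, using the expansion of a square, an orthogonality relation and the compactness of a sphere. Each theorem of [1] follows in a few lines.
- Third, the same proof gives slightly more. For finitely many jointly connected graphs, convergence is geometric on twice the step-size range of [1]. Non-symmetric positive definite weights and singular symmetric positive semidefinite weights may also occur in one network.

The ingredients are classical and are credited in Remark 1. What we add is the common reduction and the short proof that results. No cited result is used in the proofs.

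Section II sets up the problem and states the lemma. Sections III and IV apply it to symmetric and asymmetric weights. Section V gives examples and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbb Z^+$ for the nonnegative integers. The relation $M\ge0$ means that $M$ is symmetric and positive semidefinite. Such a matrix satisfies

$$\|Mu\|^2\le\|M\|\,u^\top Mu. \tag{1}$$

A vector $x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$. The *consensus space* is $\mathcal C=\{\mathbf 1_n\otimes z: z\in\mathbb R^d\}$, and $\Pi$ is the orthogonal projector onto $\mathcal C^\perp$. A sequence converges *geometrically* to $x^\infty$ if $\|x(k)-x^\infty\|\le cr^k$ for some $c\ge0$ and $r\in(0,1)$. In particular, such a sequence is bounded.

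### A. Matrix Weighted Graph

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mathcal N_i$. *Symmetric weights* are $d\times d$ matrices $A_{ij}=A_{ji}\ge0$, equal to zero off the edges. Put $D_i=\sum_jA_{ij}$, and define the Laplacian $L$ by $(Lx)_i=\sum_jA_{ij}(x_i-x_j)$. It is symmetric and vanishes on $\mathcal C$, so the blocks of $Lx$ sum to zero. Moreover,

$$0\le x^\top Lx=\sum_{i<j}(x_i-x_j)^\top A_{ij}(x_i-x_j)\le2\sum_i x_i^\top D_ix_i, \tag{2}$$

because $(a-b)^\top A(a-b)\le2a^\top Aa+2b^\top Ab$ for $A\ge0$.

A *positive spanning tree* is a spanning tree whose weights are positive definite. If there is one, then by (2), $Lx=0$ forces $x_i=x_j$ along its edges. Hence $\operatorname{null}(L)=\mathcal C$, as observed in [2]. We write $L^{\mathrm o}$ for the Laplacian with weight $I_d$ on every edge. Thus $\operatorname{null}(L^{\mathrm o})=\mathcal C$ when $\mathcal G$ is connected.

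### B. Problem Formulation

Every protocol below has the form

$$x(k+1)=x(k)-G_kQ\,x(k), \tag{3}$$

with a fixed matrix $Q\ge0$. The square *gains* $G_k$ need not be symmetric or invertible. Put $V(x)=x^\top Qx$. By *windows* we mean a partition of $\mathbb Z^+$ into consecutive intervals of bounded length.

**Lemma 1.** *Suppose that the gains come from a finite set and satisfy the following conditions.*

*(C.1) $V(G_ku)<2u^\top G_ku$ whenever $G_ku\ne0$.*

*(C.2) For some choice of windows, the subspace*

$$\mathcal U=\operatorname{null}(Q)+\sum_{k\in W}\operatorname{range}(G_k)$$

*is the same for every window $W$.*

*Then, for each $x(0)\in\mathcal U$, the solution of (3) converges geometrically to a point of $\operatorname{null}(Q)$.*

The proof is in Appendix A. For a constant gain, (C.2) holds automatically with windows of length one. The lemma will be applied as follows.

| Result of [1] | $Q$ | $G_k$ | Why $x(0)\in\mathcal U$ |
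|---|---|---|---|
| Theorems 1, 2 | $L$ | $\operatorname{diag}(\alpha_iI_d)$ | the gain is invertible |
| Theorem 3 | $\Pi$ | $\alpha L_{\sigma(k)}$ | joint connectedness |
| Theorem 4 | $L^{\mathrm o}$ | $\operatorname{diag}(\alpha_iA_i)$ | the gain is invertible |
| Theorem 5 | $L^{\mathrm o}$ | $\operatorname{diag}(\alpha_iA_i)$ | the motion constraints intersect |

**Remark 1.** For an invertible gain, (C.1) says that $G^{-1}+G^{-\top}-Q$ is positive definite. This is Keller's condition for iterations on semidefinite systems [6], whose theory is extended in [7], [8]. The principle that each step either fixes the state or strictly shrinks it is that of paracontractions [9], [10]. It is applied over windows, in continuous time, in [3, Lemma 9]. Our orthogonality step is a linear-algebra form of the fact that constrained critical points of $V$ are minima, used in [4, Proposition 1]. The function $x^\top L^{\mathrm o}x$ and versions of the estimates that verify (C.1) already appear in [1].

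## III. Consensus under Symmetric Matrix-Weights

### A. Fixed Network Topology

Given symmetric weights and step sizes $\alpha_i>0$, consider

$$x_i(k+1)=x_i(k)-\alpha_i\sum_{j\in\mathcal N_i}A_{ij}\big(x_i(k)-x_j(k)\big). \tag{4}$$

**Theorem 1.** *Let $\alpha_i\|D_i\|<1$ for all $i$. Then every solution of (4) converges geometrically. The limit lies in $\mathcal C$ for every $x(0)$ if and only if $\operatorname{null}(L)=\mathcal C$. In that case the agents' common limit is*

$$x^*=\Big(\sum_i\alpha_i^{-1}\Big)^{-1}\sum_i\alpha_i^{-1}x_i(0).$$

The proof is in Appendix B.

**Remark 2.** The choice $\alpha_i=(\|D_i\|+\beta_i)^{-1}$ with $\beta_i>0$ gives [1, Theorem 1]. The common step size $(\max_i\|D_i\|+\beta)^{-1}$ with $\beta>0$ makes $x^*$ the initial average, which gives [1, Theorem 2].

### B. Switching Network Topology

Let $L_1,\dots,L_\rho$ be Laplacians of graphs with symmetric weights on the same vertices, and put $\mu=\max_p\|L_p\|$. For a signal $\sigma:\mathbb Z^+\to\{1,\dots,\rho\}$ and a step size $\alpha>0$, consider

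$$x(k+1)=x(k)-\alpha L_{\sigma(k)}x(k). \tag{5}$$

The *union* of the graphs over a window $W$ is formed by adding their weights, so its Laplacian is $\sum_{k\in W}L_{\sigma(k)}$.

**Assumption 1 (Joint Connectedness).** For some choice of windows, the union over each window has a positive spanning tree.

In [1] the first window may start after time zero. Extending it back to zero only adds positive semidefinite weights, so the two assumptions are equivalent.

**Theorem 2.** *If Assumption 1 holds and $\alpha\mu<2$, then every solution of (5) converges geometrically to $\mathbf 1_n\otimes\frac1n\sum_ix_i(0)$.*

The proof is in Appendix C. This result contains [1, Theorem 3], which assumes $\alpha\mu<1$ and gives no rate.

## IV. Consensus under Asymmetric and Positive-Semidefinite Matrix-Weights

### A. Consensus Law

Now agent $i$ applies one matrix $A_i\in\mathbb R^{d\times d}$ to all its relative states, with a step size $\alpha_i>0$:

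$$x_i(k+1)=x_i(k)-\alpha_iA_i\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)\big). \tag{6}$$

**Assumption 2.** For each $i$ there is $\gamma_i>0$ such that $u^\top A_iu\ge\gamma_i\|A_iu\|^2$ for all $u\in\mathbb R^d$.

Both classes of weights in [1] satisfy this assumption, with the constants used there.

(i) If $A_i$ is invertible and $y^\top A_i^{-1}y\ge\gamma_i\|y\|^2$ for all $y$, substitute $y=A_iu$.

(ii) If $A_i\ge0$ is nonzero, use (1) with $\gamma_i=1/\lambda_{\max}(A_i)$. If $A_i=0$, any $\gamma_i$ will do.

### B. Convergence Analysis

By (6), agent $i$ never leaves the affine subspace $\mathcal X_i=x_i(0)+\operatorname{range}(A_i)$. Let $\mathcal X=\bigcap_i\mathcal X_i$.

**Theorem 3.** *Let $\mathcal G$ be connected, let Assumption 2 hold, and let $\alpha_i\|L^{\mathrm o}\|<2\gamma_i$ for all $i$. Then the solution of (6) converges to a consensus if and only if $\mathcal X\neq\emptyset$. In that case it is bounded and converges geometrically to $\mathbf 1_n\otimes x^*$ for some $x^*\in\mathcal X$.*

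The proof is in Appendix D.

**Remark 3.** The step-size condition of [1] is $\max_i\alpha_i<2\min_i\gamma_i/\|L^{\mathrm o}\|$, which implies ours. In class (i) we have $\mathcal X=\mathbb R^d$, and we obtain [1, Theorem 4]. Class (ii) gives the main theorem, [1, Theorem 5].

**Remark 4.** The limit $x^*$ is the unique $z\in\mathbb R^d$ for which there are $w_1,\dots,w_n$ with

$$z-x_i(0)=\alpha_iA_iw_i\quad\text{for all }i,\qquad \sum_iw_i=0. \tag{7}$$

Indeed, $x(k)-x(0)$ stays in the closed subspace $\operatorname{range}(\operatorname{diag}(\alpha_iA_i)L^{\mathrm o})$, so $x^*$ satisfies (7). The difference $(z',w')$ of two solutions satisfies $z'=\alpha_iA_iw_i'$ and $\sum_iw_i'=0$. Assumption 2 then gives $0=\sum_i(w_i')^\top z'\ge\sum_i(\gamma_i/\alpha_i)\|z'\|^2$, so $z'=0$.

## V. Examples

Both examples have two agents joined by one edge, so $\|L^{\mathrm o}\|=2$.

### A. The Step-Size Bounds

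Take identity weights, $\gamma_i=1$, and unit step sizes. Each of (4), (5) and (6) then swaps the two states forever. Here $\alpha_i\|D_i\|=1$, $\alpha\mu=2$ and $\alpha_i\|L^{\mathrm o}\|=2\gamma_i$. Thus equality cannot be allowed in the step-size condition of any of the three theorems.

### B. A Network with Mixed Weights

In (6), take

$$A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad \alpha_1=\tfrac12,\qquad\alpha_2=\tfrac14 .$$

One weight is singular and the other is non-symmetric, so neither Theorem 4 nor Theorem 5 of [1] applies. Our Theorem 3 applies to every initial state, with $\gamma_1=1$ and $\gamma_2=\frac12$. For $x_1(0)=0$ and $x_2(0)=[0,1]^\top$, system (7) is solved by $w_1=-w_2=[1,3]^\top$, and $x^*=[\frac12,0]^\top$.

## VI. Conclusion

The five theorems of [1] follow from one observation. Under their hypotheses, every step that moves the state lowers a fixed quadratic form, and the state can rest for a whole window only where that form vanishes. The argument uses the symmetry of $Q$, and we make no claim about directed graphs.

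## Appendix

### A. Proof of Lemma 1

*Descent.* With $u=Qx$, expanding the square gives

$$V(x-G_ku)=V(x)-2u^\top G_ku+V(G_ku).$$

By (C.1), each step of (3) either leaves the state unchanged or strictly lowers $V$.

*Orthogonality.* If $G_k^\top u=0$, then $u^\top G_ku=0$, and (C.1) forces $G_ku=0$ because $V\ge0$. The null spaces of $G_k^\top$ and $G_k$ have equal dimension, so they coincide. That is, $\operatorname{null}(G_k)=\operatorname{range}(G_k)^\perp$.

Let $\Phi$ be the transition matrix of (3) over a window $W$, and suppose that $x\in\mathcal U$ has $V(\Phi x)=V(x)$. Then no step in $W$ moves $x$, so $G_kQx=0$ for all $k\in W$. Hence $Qx$ is orthogonal to $\operatorname{range}(G_k)$ for all $k\in W$. It is also orthogonal to $\operatorname{null}(Q)$, and therefore to $\mathcal U$. In particular, $V(x)=x^\top Qx=0$.

*Compactness.* It follows that $V(\Phi x)/V(x)<1$ on the unit sphere of $\mathcal U\cap\operatorname{null}(Q)^\perp$. This sphere is compact. Only finitely many $\Phi$ occur, since there are finitely many gains and the window lengths are at most some $h$. So one $q\in(0,1)$ bounds all these ratios. Adding an element of $\operatorname{null}(Q)$ to $x$ changes neither $V(x)$ nor $V(\Phi x)$, so by scaling, $V(\Phi x)\le qV(x)$ on all of $\mathcal U$.

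The trajectory stays in $\mathcal U$, and therefore (1) gives

$$\|Qx(k)\|^2\le\|Q\|\,V(x(k))\le\|Q\|\,q^{\lfloor k/h\rfloor}V(x(0)).$$

Thus the steps $G_kQx(k)$ decay geometrically. Summing them shows that $x(k)$ converges geometrically, and its limit satisfies $Qx^\infty=0$. ∎

### B. Proof of Theorem 1

Take $Q=L$ and $G=\operatorname{diag}(\alpha_iI_d)$, so that $\mathcal U=\mathbb R^{nd}$. If $v=Gu\ne0$, then (2) gives

$$V(v)\le2\sum_i\|D_i\|\,\|v_i\|^2<2\sum_i\alpha_i^{-1}\|v_i\|^2=2u^\top Gu.$$

By Lemma 1, every solution converges geometrically to a point of $\operatorname{null}(L)$. Each such point is fixed by (4), so the set of limits is exactly $\operatorname{null}(L)\supseteq\mathcal C$. This proves the equivalence. The sum $\sum_i\alpha_i^{-1}x_i(k)$ is constant, which gives $x^*$. ∎

### C. Proof of Theorem 2

Since $L_p\Pi=L_p$, we may take $Q=\Pi$ and $G_k=\alpha L_{\sigma(k)}$. If $v=G_ku\ne0$, then (1) gives

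$$V(v)\le\|v\|^2\le\alpha\mu\,u^\top G_ku<2u^\top G_ku.$$

A vector orthogonal to $\operatorname{range}(G_k)$ for all $k$ in a window $W$ is annihilated by $\sum_{k\in W}L_{\sigma(k)}$. By Assumption 1 it lies in $\mathcal C$. If it is also orthogonal to $\operatorname{null}(Q)=\mathcal C$, it is zero. So (C.2) holds with $\mathcal U=\mathbb R^{nd}$, and Lemma 1 gives geometric convergence to a point of $\mathcal C$. The constant sum $\sum_ix_i(k)$ identifies the limit. ∎

### D. Proof of Theorem 3

Take $Q=L^{\mathrm o}$ and $G=\operatorname{diag}(\alpha_iA_i)$. If $v=Gu\ne0$, then the step-size condition and Assumption 2 give

$$V(v)\le\|L^{\mathrm o}\|\,\|v\|^2<2\sum_i\frac{\gamma_i}{\alpha_i}\|v_i\|^2\le2u^\top Gu.$$

If $z\in\mathcal X$, then $x(0)-\mathbf 1_n\otimes z\in\operatorname{range}(G)$, so $x(0)\in\mathcal U$. Lemma 1 gives geometric convergence to a point of $\operatorname{null}(L^{\mathrm o})=\mathcal C$. Conversely, $x_i(k)$ stays in the closed set $\mathcal X_i$, so any common limit of the agents belongs to $\mathcal X$. ∎

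## References

[1] Q. V. Tran, M. H. Trinh, and H.-S. Ahn, "Discrete-time matrix-weighted consensus," arXiv:2006.15530, June 2020. Journal version: *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 4, 2021.

[2] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[3] L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, "Consensus on matrix-weighted time-varying networks," arXiv:2001.11179, 2020.

[4] B. D. O. Anderson, S. Mou, A. S. Morse, and U. Helmke, "Decentralized gradient algorithm for solution of a linear equation," arXiv:1509.04538, 2015.

[5] N.-M. Le-Phan, M. H. Trinh, and P. D. Nguyen, "Randomized matrix weighted consensus," arXiv:2303.14733, 2023.

[6] H. B. Keller, "On the solution of singular and semidefinite linear systems by iteration," *J. Soc. Indust. Appl. Math. Ser. B Numer. Anal.*, vol. 2, pp. 281–290, 1965.

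[7] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, "On the convergence of iterative methods for semidefinite linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 3, pp. 634–641, 2006.

[8] A. Frommer, R. Nabben, and D. B. Szyld, "Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods," *SIAM J. Matrix Anal. Appl.*, vol. 30, pp. 925–938, 2008.

[9] S. Nelson and M. Neumann, "Generalizations of the projection method with applications to SOR theory for Hermitian positive semidefinite linear systems," *Numer. Math.*, vol. 51, pp. 123–141, 1987.

[10] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numer. Math.*, vol. 62, pp. 305–319, 1992.
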